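# Combinatorial Bandits with Set-Dependent Rewards Need Many Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly selects $k$ of $n$ arms, and the reward of an arm depends on the selected set. Yang, Ren, Dhillon and Sanghavi showed that under *weak optimal set consistency*, UCB has regret $O(k^2n\log T/\epsilon)$ and $O(k^2\sqrt{nT\log T})$. Their algorithm is updated after every round. We determine how far the number of updates can be reduced.

With set-independent rewards, $O(\log\log T)$ batches suffice for $\sqrt T$-type regret. Under weak optimal set consistency, we prove that $k$ batches, up to logarithmic factors, are necessary and sufficient for the two bounds above. We also find the whole trade-off. With $B$ batches and $N=\binom nk$, the optimal gap-independent regret is
$$\min\Big\{T,\ \min_{2\le h\le B}\big(NT^h\big)^{1/(2h-2^{h-B})}\Big\},$$
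and the optimal coefficient of $1/\epsilon$ is $\min\{T,(NT)^{1/B}\}$, both up to a fixed polynomial in $n$, $B$ and $\log T$. The matching algorithms run in polynomial time. Finally, choosing the batch lengths adaptively gives a polynomial advantage, which it does not in ordinary bandits.

## 1 Introduction

In recommendation and advertising, the response to an item depends on the items displayed next to it. Yang et al. (2021) model this by a combinatorial bandit under one assumption: an arm of the optimal set $s^*$ does at least as well in every other set as it does in $s^*$. They show that ordinary UCB, with one index per arm, then has regret polynomial in $n$ and $k$. This suggests that set dependence costs little. Their lower bounds use set-independent rewards, and they remark that these bounds may not capture the difficulty of the model.

We show that set dependence has a large cost in a different resource, the number of times the learner reacts to feedback. Recommender systems are commonly updated in batches. We ask whether the guarantees of Yang et al. can be strengthened to hold with few batches, as the classical bandit guarantees can.

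### 1.1 A masking example, a shrinking family, and an exchange inequality

Hide an ordering of the arms, and let $s^*$ consist of the last $k$. In any other set, lower the mean of the *first* arm only. This environment satisfies the assumption, but a bad arm is invisible while an earlier bad arm is displayed with it. The learner must discard some arms before it can learn anything about the next ones. If the gap is $\epsilon$, a batch of length $\tau$ reduces the number of candidates for $s^*$ by a factor of at most about $\max\{1,\tau\epsilon^2\}$. There are $\binom nk$ candidates at the start.

This example turns out to be the worst case. Our first algorithm keeps an upper bound $u_a$ for each arm and a lower bound $L$ on the optimal value. It plays uniformly from
$$W(u,L)=\{s:|s|=k,\ u(s)\ge L\},\qquad u(s)=\textstyle\sum_{a\in s}u_a .$$
Uniform plays reveal only averages over this exponentially large family, whereas regret is measured against its best member. The following observation, proved in Section 4.3, relates the two.

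**Lemma 1 (Exchange inequality).** *If $W(u,L)$ is nonempty, and $u_{\max}$ and $\bar u$ are the maximum and the average of $u(s)$ over it, then $u_{\max}-\bar u\le k(n-k)(\bar u-L)$.*

Our **main contributions** are the following.

- We prove regret lower bounds for every number of batches (Theorem 7). They imply that either guarantee of Yang et al. requires $\Omega\big(k\log(n/k)/\log(n\log T)\big)$ batches (Corollary 8). They hold even if at most one arm is rewarded per round.
- We match the lower bounds for every $B$, up to a fixed polynomial in $n,B,\log T$ (Theorem 2). A second algorithm attains both guarantees of Yang et al., with no such loss, in $\tilde O(k)$ batches (Theorem 3).
- We show that batch lengths fixed in advance are polynomially worse for gap-dependent regret (Theorem 10).

## 2 Motivation and Related Work

| Result | Type | Batches | Gap-independent | Gap-dependent |
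|---|---|---|---|---|
| UCB (Yang et al., 2021) | upper | $T$ | $k^2\sqrt{nT\log T}$ | $k^2n\log T/\epsilon$ |
| Theorem 3 | upper | $\tilde O(k)$ | $k\sqrt{nT\log T}$ | $k^2n\log T/\epsilon$ |
| Sets treated as arms (Gao et al., 2019) | upper | $B$ | $\sqrt N\,T^{1/(2-2^{1-B})}$ | $NT^{1/B}/\epsilon$ |
| Ordinary bandits (Gao et al., 2019) | lower | $B$ | $T^{1/(2-2^{1-B})}$ | $T^{1/B}/\epsilon$ |
| Theorems 2 and 7 | both | $B$ | $\Phi_B$, see (1) | $\min\{T,(NT)^{1/B}\}/\epsilon$ |

*Table 1. Here $N=\binom nk$. The last three rows omit factors polynomial in $n,B,\log T$.*

**Set-dependent rewards.** The model is due to Yang et al. (2021, 2023). It contains set-independent rewards, the multinomial logit model, and random utility models with i.i.d. noise. Dong et al. (2020) study limited adaptivity for the multinomial logit model. We know of no batched results under the general assumption.

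**Batched bandits.** Perchet et al. (2016) and Gao et al. (2019) determine the trade-off for ordinary bandits. Gao et al. also show that adaptive batch lengths gain only factors polynomial in $B$ and logarithms. With set-independent rewards our problem is a linear bandit, so $O(\log\log T)$ batches give regret $\mathrm{poly}(n,\log T)\sqrt T$ (Ruan et al., 2021). Stronger batch lower bounds are known for adversarial rewards (Esfandiari et al., 2021) and for limited memory (Huang et al., 2026). Our environments are stationary and our learner has unlimited memory.

**Techniques.** Hiding a structure that must be uncovered layer by layer is a standard way to bound parallel complexity (Karp et al., 1988; Nemirovski, 1994; Balkanski and Singer, 2018). We handle adaptive batch lengths with the partition into events of Gao et al. (2019), and our schedules extend those of Perchet et al. (2016). Sampling knapsack solutions by dynamic programming, and a neighbor-counting argument related to Lemma 1, appear in Dyer (2003). Our second algorithm uses the replay idea of Li et al. (2011).

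## 3 Problem Setup and the Masked Environments

### 3.1 Notations and Definitions

Let $\mathcal S$ be the family of $k$-subsets of $n$ arms, and let $N=|\mathcal S|$. We assume $2k\le n\le T$ and $1\le B\le T$. Playing $s$ reveals rewards $X_{a,s}\in[0,1]$ for $a\in s$, with means $P(a|s)$. The reward vector is drawn afresh from a distribution that depends only on $s$. Its coordinates may be dependent.

Let $q(s)=\sum_{a\in s}P(a|s)$ have a unique maximizer $s^*$. Write
$$q^*=q(s^*),\quad \Delta(s)=q^*-q(s),\quad \epsilon=\min_{s\ne s^*}\Delta(s),\quad R(T)=\mathbb E\sum_{t=1}^T\Delta(s(t)).$$
For a family $W$, let $q(W)$ and $\Delta(W)$ denote averages over $W$.

A *$B$-batch policy* has a grid $0=t_0\le t_1\le\dots\le t_B=T$. At time $t_{b-1}$ it chooses $t_b$ and all sets of batch $b$, using past observations and its own randomness. The grid is *static* if it is deterministic and fixed in advance.

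### 3.2 Weak Optimal Set Consistency

**Assumption 1 (Yang et al., 2021).** *$P(a|s)\ge P(a|s^*)$ for all $s\in\mathcal S$ and $a\in s\cap s^*$.*

Define $R_B=\inf\sup R(T)$ and $G_B=\inf\sup\epsilon R(T)$. The infima are over $B$-batch policies, and the suprema are over environments satisfying Assumption 1. We will compare these quantities with
$$\Phi_B=\min\Big\{T,\ \min_{2\le h\le B}(NT^h)^{1/(2h-2^{h-B})}\Big\},\qquad \Psi_B=\min\{T,(NT)^{1/B}\}.\tag{1}$$
For example, $\Phi_2=\min\{T,N^{1/3}T^{2/3}\}$ and $\Phi_3=\min\{T,N^{1/5}T^{3/5},N^{2/7}T^{4/7}\}$.

### 3.3 The Masked Environments

In the *null environment*, every arm has mean $1/(2k)$ in every set. We use it only as a reference distribution.

Let $\pi$ be an ordering of the arms and let $0<\eta\le1/(4k)$. In the environment $\mathcal E(\pi,\eta)$, the set $s^*$ consists of the last $k$ arms of $\pi$, and
$$P(a|s)=\frac1{2k}-\eta\,\mathbf 1\{s\ne s^*\text{ and }a\text{ is the }\pi\text{-first arm of }s\}.$$
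The first arm of a set $s\neq s^*$ is never in $s^*$. Hence Assumption 1 holds, and every suboptimal set has gap $\epsilon=\eta$.

Rewards are binary. They may be taken mutually exclusive (model $\mathcal M1$ of Yang et al.) or independent (an instance of their $\mathcal M2$), and our lower bounds hold for either choice. An earlier arm never has a larger mean than a later arm in the same set. The difficulty therefore comes from set dependence and needs no preference cycles.

## 4 Algorithms and Regret Analysis

### 4.1 Algorithms

Let $\lceil\cdot\rceil_T$ and $\lfloor\cdot\rfloor_T$ round to multiples of $1/T$. Both algorithms stop when the horizon is reached, truncating the current batch if needed.

The first algorithm reuses each batch until no further pruning is possible. The length of the next batch depends on how often the *surviving* family was sampled.

> **Algorithm 1: Sample and prune.** Parameters: $r\ge1$ and $\theta\in\{\frac12,1\}$.
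>
> Set $\kappa=(n+6)\log(2T)$, $u\equiv1$, $L=0$, $W_0=\mathcal S$ and $\bar m_0=1$. For $b=1,2,\dots$:
>
> 1. Put $\tau_b=r\bar m_{b-1}^{\theta}$. Play $\lceil\tau_b\rceil$ independent uniform members of $W_{b-1}$.
> 2. Repeat the following until $(u,L)$ stops changing. Take the $M$ plays of this batch whose sets lie in $W(u,L)$. Let $\hat q$ be their mean total reward. Let arm $a$ occur in $M_a$ of them, with mean reward $\hat P_a$. Skipping zero counts, set
> $$u_a\leftarrow\min\Big\{u_a,\Big\lceil\hat P_a+\sqrt{\tfrac{\kappa}{2M_a}}\Big\rceil_T\Big\},\qquad L\leftarrow\max\Big\{L,\Big\lfloor\hat q-k\sqrt{\tfrac{\kappa}{2M}}\Big\rfloor_T\Big\}.$$
> 3. Put $W_b=W(u,L)$, $m_b=\tau_b|W_b|/|W_{b-1}|$ and $\bar m_b=\max\{1,m_b\}$. If $W_b$ is empty, finish with one arbitrary batch.

The second algorithm searches for the value $q^*$ and *records* only some of its plays. Put $\iota=3\log(2T)$ and $H=512k^2n\iota$. Its index is
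$$u_a=\min\Big\{1,\ \min_I\big\lceil\bar X_I+\sqrt{\iota/|I|}\,\big\rceil_T\Big\},\tag{2}$$
where $I$ ranges over blocks of consecutive recorded rewards of $a$, and $\bar X_I$ is their mean. This index never increases.

> **Algorithm 2: Sample and replay.**
>
> Set $L=0$ and $g=k$. Let $\mathcal L$ be a list holding one arbitrary set. While $g>1/T$, run a *phase*:
>
> 1. Put $M=\lceil8H/g^2\rceil$. Let $W=\{s\in\mathcal S:u(s)>L+g/2\}$, always with the current $u$.
> 2. For $j=0,1,\dots$, while $W\neq\emptyset$ and the phase has fewer than $M$ records:
>    - Put $V_j=W$. Play a batch of $\lceil2^j|V_j|/N\rceil$ independent uniform members of $V_j$.
>    - Scan the batch in order. Record a play, and update $u$, if its set is in the current $W$ and the phase has fewer than $M$ records.
> 3. If the phase has $M$ records, replace $\mathcal L$ by the list of their sets and increase $L$ by $g/4$. In all cases, replace $g$ by $3g/4$.
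>
> After the last phase, play uniform members of $\mathcal L$ in one final batch.

Both algorithms run in time polynomial in $n$ and $T$. Their families can be counted and sampled by dynamic programming over the number of arms scanned, the number chosen, and their total index. Step 2 of Algorithm 1 changes $(u,L)$ at most $(n+k)T$ times.

### 4.2 Regret Bound

Let $K=36k^3n^3\kappa=O(k^3n^4\log T)$.

**Theorem 2 (Upper bounds for every number of batches).** *Under Assumption 1, Algorithm 1 uses at most $B$ batches with either $(r,\theta)=(\Phi_B,\frac12)$ or $(r,\theta)=(\Psi_B,1)$. These choices give, respectively,*
$$R_B\le3B\sqrt K\,\Phi_B,\qquad G_B\le5BK\,\Psi_B .$$

When enough batches are available, the extra powers of $n$ can be removed.

**Theorem 3 (UCB guarantees with few batches).** *Under Assumption 1, Algorithm 2 uses $O\big((k\log(n/k)+\log T)\log T\big)$ batches, and*
$$R(T)=O\Big(\min\Big\{\frac{k^2n\log T}{\epsilon},\ k\sqrt{nT\log T}\Big\}\Big).$$

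### 4.3 Proofs

*Proof of Lemma 1.* Let $s^\circ$ consist of $k$ arms with the largest $u_a$. For $s\in W=W(u,L)$, match $s\setminus s^\circ$ with $s^\circ\setminus s$. Swapping one matched pair gives a neighbor $s'$ with $u(s')\ge u(s)\ge L$. Thus $s'\in W$, and the gain of the swap is at most $u(s')-L$. The gains sum to $u_{\max}-u(s)$, so
$$u_{\max}-u(s)\le\sum_{s'\in W,\ |s'\setminus s|=1}(u(s')-L).$$
Average over $s\in W$, using that each $s'$ has $k(n-k)$ neighbors. ∎

Lemma 1 gives the following guarantee for Algorithm 1, proved in Appendix A.1.

**Lemma 4 (The surviving family has small regret).** *With probability at least $1-1/(kT)$, every family $W_b$ contains $s^*$ and satisfies $\Delta(W_b)\le\sqrt{K/\bar m_b}$.*

*Proof of Theorem 2.* Failure of Lemma 4 contributes at most $1$ to the regret. Otherwise, the conditional expected regret of batch $b+1$ is at most $2r\bar m_b^\theta\Delta(W_b)$. For $\theta=\frac12$ this is at most $2r\sqrt K$. For $\theta=1$, note that $\Delta(W_b)$ is either zero or at least $\epsilon/2$, so
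$$\bar m_b\,\Delta(W_b)\le2K/\epsilon.\tag{3}$$
Since $\epsilon\le k$, both bounds follow once we show that $B$ batches reach the horizon.

This is clear if $r=T$. Suppose that $r<T$ and the horizon is not reached. Then $W_{B-1}\ne\emptyset$ and $\tau_b<T$ for all $b\le B$. The numbers $d_b=\log(|W_{b-1}|/|W_b|)$ satisfy
$$d_b\ge0,\qquad\sum_{b<B}d_b\le\log N,\qquad\tau_{b+1}\ge r(\tau_be^{-d_b})^\theta .$$
For $\theta=1$ this gives $\tau_B\ge r^B/N=T$, a contradiction.

For $\theta=\frac12$, put $y_b=\log(r^2/\tau_b)$ and $y=\log(r^2/T)$. Then $y_1=\log r$, $y_b>y$, and $2y_{b+1}\le y_b+d_b$. Let $h$ attain the minimum in (1), and put $j=B-h+1$. By induction, $y_j\le2^{1-j}\log r+\sum_{b<j}d_b$. Also
$$\sum_{b=j}^{B-1}d_b\ \ge\ 2y_B+\sum_{j<b<B}y_b-y_j\ >\ hy-y_j .$$
Together these give $\log N>(2h-2^{h-B})\log r-h\log T=\log N$, a contradiction. ∎

For Algorithm 2, let $\mathcal G$ be the event that every block $I$ of recorded rewards of every arm satisfies $|\bar X_I-\bar P_I|\le\sqrt{\iota/|I|}$. Here $\bar P_I$ is the average of the corresponding means. The decision to record a play does not use that play's rewards. So the Azuma–Hoeffding inequality gives $\Pr(\mathcal G^c)\le2nT^2e^{-2\iota}\le1/(kT)$.

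On $\mathcal G$, Assumption 1 gives $u_a\ge P(a|s^*)$ for all $a\in s^*$. Moreover,
$$\max_s u(s)\le L+g\tag{4}$$
holds initially and is preserved by both ways of ending a phase. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 5 (Total overestimate).** *Let $0<\delta\le k$. Consider consecutive records that all belong to phases with $g\le\delta$, and let arm $a$ occur in $w_a$ of them. On $\mathcal G$,*
$$\sum\big(u_a-P(a|s)\big)\le\frac{\delta w_a}{8k}+\frac{H}{n\delta},$$
*where the sum is over those occurrences and $u_a$ is taken just before each one.*

**Lemma 6 (Unrecorded plays).** *Let $R_{\rm rec}$ be the sum of $\Delta(s)$ over recorded plays. The expected regret of all phases is at most $4\,\mathbb E R_{\rm rec}+O(kn\log T)$.*

*Proof of Theorem 3.* There are $O(\log T)$ phases. Batch $j$ of a phase has planned length at least $2^j/N$, so each phase has $O(\log(NT))$ batches. This gives the batch count.

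Work on $\mathcal G$. In a phase with $M$ records, Lemma 5 gives $\sum(u(s)-q(s))\le gM/8+H/g\le gM/4$. The recorded sets therefore have average value at least $L+g/4$. It follows that the average value of $\mathcal L$ is always at least $L$, and that $L\le q^*\le L+g$. In particular, the final batch has expected regret at most $1$.

For a recorded set $s$, write
$$\Delta(s)=\big(q^*-u(s)\big)+\sum_{a\in s\cap s^*}\big(u_a-P(a|s)\big)+\sum_{a\in s\setminus s^*}\big(u_a-P(a|s)\big).$$
The first term is at most $g/2$. By Assumption 1, the second is at most $u(s^*)-q^*\le g$. Apply Lemma 5 to the third. For consecutive records with $g\le\delta$, of which $w$ are suboptimal, we obtain
$$\sum\Delta(s)\le2\delta w+H/\delta.\tag{5}$$
A single phase has $w\le M\le9H/g^2$, so it contributes at most $19H/g$. All phases with $g>\delta$ therefore contribute at most $76H/\delta$ to $R_{\rm rec}$. We apply (5) to the remaining phases together, in two ways.

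- With $\delta=\epsilon/4$, the term $2\delta w$ is at most half of the left side of (5). Hence $R_{\rm rec}=O(H/\epsilon)$.
- With $\delta=k\sqrt{n\iota/T}$ and $w\le T$, we get $R_{\rm rec}=O(k\sqrt{n\iota T})$. This choice needs $n\iota\le T$. Otherwise the trivial bound $R(T)\le kT$ suffices.

Lemma 6 and the bound on $\Pr(\mathcal G^c)$ complete the proof. ∎

## 5 Regret Lower Bound

**Theorem 7 (Lower bounds for every number of batches).** *Even when the suprema are restricted to masked environments,*
$$R_B\ge\frac{\Phi_B}{40\,k^{3/2}B^{5/2}},\qquad G_B\ge\frac{\Psi_B}{392\,k^3B^4}.$$

In particular, if $B\le1+\log N/\log T$, then $\Phi_B=T$ and the regret is at least $T/\mathrm{poly}(k,B)$. The ratios between Theorems 2 and 7 are polynomials whose degrees do not depend on $k$, while $N\ge(n/k)^k$. For small fixed $k$, the two theorems leave the exact power of $n$ open.

**Corollary 8 (Batches needed for the UCB guarantees).** *Suppose a $B$-batch policy has $R(T)\le\rho\sqrt T$ under Assumption 1, where $\rho\ge1$ and $T>(40k^4\rho)^2$. Then*
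$$B\ge\min\Big\{k,\ \frac{\log N}{2\log(40k^4\rho)}\Big\}.$$
*Suppose instead that it guarantees $O(k^2\sqrt{nT\log T})$ or $O(k^2n\log T/\epsilon)$, and that $T/\log T\ge Ck^{12}n$ for a large enough constant $C$. Then*
$$B=\Omega\Big(\frac{k\log(n/k)}{\log(n\log T)}\Big).$$

*Proof.* We may assume $B\le k$. By (1), $\Phi_B\ge\min\{T,N^{1/(2B)}\sqrt T\}$. Theorem 7 then gives $N^{1/(2B)}\le40k^4\rho$, which is the first claim. Likewise, a guarantee $\epsilon R(T)\le\rho'$ with $T>392k^7\rho'$ forces $N^{1/B}\le392k^7\rho'$. Substitute $\rho=O(k^2\sqrt{n\log T})$ or $\rho'=O(k^2n\log T)$. ∎

So the batch count of Theorem 3 is optimal up to logarithmic factors. For $n=k^2$ and $T=k^{15}$, for example, $\Omega(T^{1/15})$ batches are necessary.

Theorem 7 rests on the next lemma. With a gap of about $x^{-1/2}$, batches that end before time $x$ teach the learner essentially nothing. A batch ending at time $T_j>x$ reduces the number of candidates by a factor of at most about $T_j/x$. Let $\mathbb P_0$ denote probability in the null environment.

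**Lemma 9 (Masking).** *Fix a $B$-batch policy, an index $b\le B$, a real $x\ge1$, and reals $0\le T_1\le\dots\le T_b$ with $T_b>0$. Let $J=|\{j<b:T_j\le x\}|$. Let $E$ be an event determined by $t_1,\dots,t_{J+1}$, on which $t_j\le T_j$ for all $j<b$ and $t_b\ge T_b$. Suppose that $\mathbb P_0(E)\ge1/B$ and*
$$\prod_{j=J+1}^{b-1}\frac{(k+1)T_j}{x}\le N.\tag{6}$$
*Then some masked environment has*
$$R(T)\ge\frac{T_b}{28kB^{5/2}\sqrt x}\qquad\text{and}\qquad\epsilon R(T)\ge\frac{T_b}{196k^2B^4x}.$$

Appendix B proves Lemma 9 and Theorem 7.

## 6 Beyond Adaptive Grids

Algorithm 1 slows down when it discards many sets. A static grid cannot know when this will happen, so it must leave room for it at every scale of the gap. Let $G_B^{\rm static}$ be $G_B$ restricted to static grids.

**Theorem 10 (Static grids).** *With $\Gamma=\exp\sqrt{2\log N\log T/B}$,*
$$\frac{N^{-1/B}\,\Gamma}{392\,k^3B^4}\ \le\ G_B^{\rm static}\ \le\ 9BK\,T^{1/B}\,\Gamma .$$

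The proof is in Appendix C. Take $T=N$ and ignore factors polynomial in $n$ and $B$. Then $G_B$ is $N^{2/B}$, while $G_B^{\rm static}$ lies between $N^{\sqrt{2/B}-1/B}$ and $N^{\sqrt{2/B}+1/B}$. Static grids are thus polynomially worse for every fixed $B\ge5$.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4

**Concentration.** Consider a completed batch $b$ and condition on the history before it. The rounding leaves at most $(T+1)^n(kT+1)\le(2T)^{n+2}$ pairs $(u,L)$. Fix one for which $W=W(u,L)$ is a nonempty subfamily of $W_{b-1}$.

Put $m=\tau_b|W|/|W_{b-1}|\le T$. Let $p_a$ be the fraction of $W$ that contains $a$. When $p_a>0$, let $P_W(a)$ be the average of $P(a|s)$ over those sets. Then $\sum_ap_a=k$ and $q(W)=\sum_ap_aP_W(a)$.

Given which plays lie in $W$ and contain $a$, their rewards for $a$ are i.i.d. with mean $P_W(a)$. The Hoeffding and Chernoff bounds show that, with probability at least $1-3e^{-\kappa}$,
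$$|\hat P_a-P_W(a)|\le\sqrt{\kappa/(2M_a)}\ \text{ if }M_a>0,\qquad M_a\ge mp_a/2\ \text{ if }mp_a\ge8\kappa .$$
The same holds with $(\hat q/k,\ q(W)/k,\ M,\ 1)$ in place of $(\hat P_a,P_W(a),M_a,p_a)$. A union bound over arms, pairs and batches gives total failure probability at most $3(n+1)T(2T)^{n+2}e^{-\kappa}\le1/(kT)$. Assume there is no failure.

**The optimal set survives.** Every family used in step 2 lies inside $W_{b-1}$, because $u$ decreases and $L$ increases. Assumption 1 gives $P_W(a)\ge P(a|s^*)$ for $a\in s^*$, and clearly $q(W)\le q^*$. So the updates preserve $u_a\ge P(a|s^*)$ on $s^*$, and they preserve $L\le q^*$. Hence $u(s^*)\ge q^*\ge L$.

**Regret of the final family.** Let $W=W_b$ and $m=m_b$. Since step 2 has stabilized, every arm with $p_a>0$ satisfies
$$u_a\le P_W(a)+3\sqrt{\kappa/(mp_a)} .$$
Indeed, if $mp_a\ge8\kappa$, then $u_a\le P_W(a)+2\sqrt{\kappa/(2M_a)}+1/T$, which implies the claim. Otherwise the claim follows from $u_a\le1$. In the same way, $L\ge q(W)-3k\sqrt{\kappa/m}$.

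Put $\beta=3\sqrt{kn\kappa/m}$. As $\sum_a\sqrt{p_a}\le\sqrt{kn}$, we get $\bar u\le q(W)+\beta$ and $\bar u-L\le2\beta$. By Lemma 1,
$$\Delta(W)\le u_{\max}-\bar u+\beta\le\big(2k(n-k)+1\big)\beta\le2kn\beta=\sqrt{K/m}.$$
If $b=0$ or $m<1$, use $\Delta(W)\le k\le\sqrt K$ instead. ∎

### A.2 Proof of Lemma 5

Let $u^0$ and $L^0$ be the values just before the first record under consideration. By (4), every set recorded from then on satisfies $u(s)>L^0\ge u^0(s)-\delta$. Since no index increases, each of its arms has $u_a\in(u_a^0-\delta,u_a^0]$.

Put $\gamma=\delta/(16k)$. The occurrences of $a$ split into at most $16k$ consecutive blocks, within each of which $u_a$ varies by at most $\gamma$.

Consider a block of length $w\ge2$, and let $I$ consist of its first $w-1$ occurrences. By (2) and $\mathcal G$, the last index in the block is at most $\bar P_I+2\sqrt{\iota/(w-1)}+1/T$. The earlier indices exceed it by at most $\gamma$, and the last occurrence contributes at most $1$. The block therefore contributes at most
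$$\gamma w+2\sqrt{\iota w}+2\ \le\ 2\gamma w+2\iota/\gamma .$$
This also holds for $w=1$. Summing over blocks gives $2\gamma w_a+32k\iota/\gamma$, which is the stated bound. ∎

### A.3 Proof of Lemma 6

We may regard the plays of a batch as drawn and scanned one at a time, since this does not change their distribution. Let $c_t$ be the conditional expectation of $\Delta(s(t))\mathbf 1\{t\text{ is recorded}\}$ given the earlier rounds. Then $\mathbb E\sum_tc_t=\mathbb ER_{\rm rec}$.

Consider batch $j$ of a phase, and put $\Sigma_j=\sum_{s\in V_j}\Delta(s)$. Suppose that $2^j|V_j|/N>1$. Then $j\ge1$, and the conditional expected regret of the batch is at most $2^{j+1}\Sigma_j/N$.

Throughout batch $j-1$, the current $W$ contained $V_j$ and the phase had fewer than $M$ records. Hence, on every sample path,
$$\sum_{t\in\text{batch }j-1}c_t\ \ge\ \frac{2^{j-1}|V_{j-1}|}{N}\cdot\frac{\Sigma_j}{|V_{j-1}|}=\frac{2^{j-1}\Sigma_j}{N}.$$
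All such batches together thus have expected regret at most $4\,\mathbb ER_{\rm rec}$.

Every other batch has one round and satisfies $j\le\log_2N\le n$. These batches cost at most $k(n+1)$ in each of the $O(\log T)$ phases. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 9

Put $\eta=1/(7kB^{3/2}\sqrt x)$ and draw $\pi$ uniformly at random.

**Layers.** We choose integers $\ell_0\le\dots\le\ell_{b-1}\le n-k$ and write $N_j=\binom{n-\ell_j}{k}$. Set $\ell_j=0$ for $j\le J$. For $J<j<b$, let $\ell_j$ be the least integer with $N_j\le N_{j-1}x/T_j$.

Increasing $\ell<n-k$ by one divides $\binom{n-\ell}k$ by at most $k+1$. Minimality therefore gives
$$N_j>N_{j-1}\frac{x}{(k+1)T_j}.$$
By induction and (6), the right side is at least $1$. So each $\ell_j$ exists, and $N_{b-1}\ge2$.

**A hybrid experiment.** In batch $j<b$ of the hybrid, a set that contains one of the first $\ell_j$ arms of $\pi$ receives rewards from $\mathcal E(\pi,\eta)$. Every other set receives null rewards. The reward distributions through batch $j$ then depend only on the first $\ell_j$ entries of $\pi$. Given these entries, the policy's randomness and the observations through batch $j$, the rest of $\pi$ is still uniform.

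Stop the experiment as soon as the policy announces $t_j>T_j$ for some $j<b$. Otherwise, stop it once the sets of batch $b$ are chosen. Let $\mathbb H$ be the joint law of $\pi$, the policy's randomness and the stopped history in the hybrid. Let $\mathbb P$ be the corresponding law in $\mathcal E(\pi,\eta)$. The first $J$ batches of the hybrid are null, so $\mathbb H(E)=\mathbb P_0(E)\ge1/B$.

**The two laws are close.** In batch $j$, the reward distributions differ only on sets that avoid the first $\ell_j$ arms. For such a set, bounding KL divergence by $\chi^2$ divergence gives at most
$$\frac{\eta^2}{1/(4k)}+\frac{\eta^2}{1/2}\le6k\eta^2$$
in both reward models.

Under $\mathbb H$, the expected number of observed plays of such sets in batch $j$ is at most $x$. For $j\le J$ this holds because $T_j\le x$. For $j>J$, each of at most $T_j$ plays avoids the first $\ell_j$ arms with conditional probability at most $N_j/N_{j-1}\le x/T_j$.

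The chain rule gives $\mathrm{KL}(\mathbb H\|\mathbb P)\le6k\eta^2Bx$. By Pinsker's inequality, the total variation distance is at most $\sqrt{3k\eta^2Bx}\le1/(4B)$.

**Regret.** On $E$, let $Z$ be the fraction of the first $\lceil T_b\rceil$ rounds in which $s(t)\ne s^*$. Off $E$, let $Z=0$. This is a function of $\pi$ and the stopped history.

Under $\mathbb H$, given that history and the first $\ell_{b-1}$ entries of $\pi$, the set $s^*$ is uniform over $N_{b-1}\ge2$ sets. So $\mathbb E_{\mathbb H}Z\ge1/(2B)$, and hence $\mathbb E_{\mathbb P}Z\ge1/(4B)$. Some $\pi$ therefore has $R(T)\ge\eta T_b/(4B)$. Since $\epsilon=\eta$, both claims follow. ∎

### B.2 Proof of Theorem 7

For the first bound, take $\theta=\frac12$ and $r=\max\{1,\Phi_B/\sqrt{k+1}\}$. For the second, take $\theta=1$ and $r=\max\{1,\Psi_B/(k+1)\}$. Since $k+1\le2k$, it suffices in each case to apply Lemma 9 with $T_b/x^\theta=r$.

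Let $D_0=1$ and $D_j=rD_{j-1}^\theta$. Thus $D_j=r^{2-2^{1-j}}$ for $\theta=\frac12$, and $D_j=r^j$ for $\theta=1$. Put $T_j=\min\{D_j,T\}$ for $j<B$, and $T_B=T$. The events
$$E_b=\{t_j\le T_j\ \forall j<b,\ t_b>T_b\}\quad(b<B),\qquad E_B=\{t_j\le T_j\ \forall j<B\}$$
form a partition. Choose $b$ with $\mathbb P_0(E_b)\ge1/B$.

**Case I: $b<B$.** Here $T_b<T$, so $T_b=D_b$. Take $x=D_{b-1}$. Then $J=b-1$, the product in (6) is empty, and Lemma 9 applies.

**Case II: $b=B$.** Take $x=(T/r)^{1/\theta}\ge1$. If $J=B-1$, Lemma 9 again applies at once. This includes the case $r=1$.

Otherwise, put $h=B-J\in\{2,\dots,B\}$. We have $D_{J+1}>x$, so $D_{J+2}>rx^\theta=T$. Thus $T_j=T$ for $j\ge J+2$, and $E_B$ is determined by $t_1,\dots,t_{J+1}$. The product in (6) is at most
$$(k+1)^{h-1}\frac{D_{J+1}T^{h-2}}{x^{h-1}}=\begin{cases}(k+1)^{h-1}\,r^{2h-2^{h-B}}\,T^{-h},&\theta=\frac12,\\[2pt](k+1)^{h-1}\,r^B\,T^{-1},&\theta=1.\end{cases}$$
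Here $r>1$, so $r=\Phi_B/\sqrt{k+1}$ in the first line and $r=\Psi_B/(k+1)$ in the second. By (1), both expressions are at most $N$, and Lemma 9 applies. ∎

## Appendix C: Proof of Theorem 10

**Lower bound.** Fix a policy with a static grid. Let $G=\sup\epsilon R(T)$ and $r=196k^2B^4G$. We use Lemma 9 with $T_j=t_j$ and with $E$ the sure event. Taking $x=T$ and $b=B$ shows that $r\ge1$.

For $1\le x<T/r$, let $b$ be the first index with $t_b>rx$. Condition (6) must fail, since otherwise Lemma 9 would give an environment with $\epsilon R(T)>G$. Hence
$$\sum_{j:\ x<t_j\le rx}\log\frac{(k+1)t_j}{x}>\log N .$$
Integrate against $dx/x$, and put $z=\log((k+1)r)$. Each $j$ contributes at most $\int_0^{\log r}(v+\log(k+1))\,dv\le z^2/2$. So
$$Bz^2/2\ge(\log T-z)\log N,$$
which is also trivially true if $r\ge T$. Completing the square gives $z+(\log N)/B\ge\log\Gamma$. This is the lower bound.

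**Upper bound.** Put $\sigma=T^{1/B}$ and $r=\sigma\Gamma$. Give batch $b$ the fixed length $\lceil\sigma^b\rceil$, truncated at the horizon. Run Algorithm 1 with $\tau_b=\min\{\sigma^b,r\bar m_{b-1}\}$. Fill the rest of batch $b$ with uniform members of the family $W_j$, $j<b$, that has the largest $\bar m_j$. Ignore the rewards of these extra plays. If a family becomes empty, play arbitrarily from then on.

On the event of Lemma 4, we claim that $\sigma^{b+1}\le r\max_{j\le b}\bar m_j$ for every $b\ge0$. Given the claim, (3) bounds the conditional expected regret of each batch by $8rK/\epsilon$, and the upper bound follows.

The claim is clear for $b=0$. Let $b\ge1$ and $x=\max_{j\le b}\bar m_j$, and suppose that $\sigma^{b+1}>rx$. Put $d_j=\log(\tau_j/m_j)$ and $w_j=\log(\sigma^j/\tau_j)\ge0$. Then
$$\sum_{j\le b}d_j\le\log N,\qquad w_1=0,\qquad w_{j+1}\le\Big(\log\frac{\sigma^{j+1}}{rm_j}\Big)_+ .$$
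Using $m_j\le\min\{\sigma^j,x\}$, we obtain
$$d_j+w_j-w_{j+1}\ \ge\ \min\Big\{\log\frac{\sigma^j}{m_j},\ \log\Gamma\Big\}\ \ge\ \big(\log\Gamma-(b-j)\log\sigma\big)_+ .$$
Our supposition also gives $\log\Gamma<b\log\sigma$, so the terms with $i\ge b$ in the next sum vanish. Summing over $1\le j\le b$,
$$\log N\ \ge\ \sum_{i\ge0}(\log\Gamma-i\log\sigma)_+\ >\ \frac{(\log\Gamma)^2}{2\log\sigma}=\log N .$$
This contradiction proves the claim. ∎
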